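# The Functions Definable with Bounded First-Class Universe Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universe level polymorphism is added to type theories so that definitions can be reused. We ask whether it also changes what can be computed. Chan and Weirich's theory TTBFL isolates this question, since it has bounded first-class levels and no inductive types. We consider functions on Church numerals, allowing inputs and outputs at different levels. Over every nonempty level set that it admits, TTBFL defines exactly Grzegorczyk's class $\mathcal E^4$. We then add $p$ level operators $k\mapsto k+\omega^e$ ($e<p$) and limit levels closed under them. If the type of levels below $k$ is confined to the universes at or above $k$, the definable functions are exactly $\mathcal E^{p+4}$. If it lives in every universe, as in TTBFL, then $p=1$ already defines every numerical function of Gödel's System T. Our upper bounds do not assume normalization of open terms.

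## 1 Introduction

Dependent type theories avoid paradox by sorting types into universes indexed by levels. To spare users from repeating a definition at each level, a theory may quantify over levels [2], or go further and treat levels as ordinary terms [6, 11]. Chan and Weirich [4] combine such first-class levels with bounds. Their theory TTBFL has a type $\mathsf{Level}{<}\,k$ of the levels below $k$, and its concrete levels come from any well-order without a greatest element. They prove it type safe and consistent.

TTBFL has no inductive types, so whatever it computes on Church numerals beyond the simply typed calculus is owed to its universes and levels. How much is that, and does a longer well-order give more?

Answers are known when levels are not terms. Leivant [12] showed that System F stratified into finite levels defines exactly the superelementary functions $\mathcal E^4$. Danner and Leivant [7] showed that stratification below $\omega^{p+1}$ gives $\mathcal E^{p+4}$, and Aehlig and Johannsen [1] found a stratified fragment for the elementary functions. Among dependent theories, Sokolov and Kuklev [15] give a pure type system with TOWER-complete conversion, whose sorts are not closed under function types. Buchholtz and Schipp von Branitz [3] capture primitive recursion by restricting the eliminator of the naturals. In none of these systems can a program compute a level.

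Our contributions are as follows.

- We show that TTBFL defines exactly $\mathcal E^4$, whatever its nonempty level set (Theorem 4). Dependent types, first-class levels, bounds, and transfinite concrete levels together add no function to Leivant's calculus.
- We extend TTBFL with $p$ level operators and with limit levels. When $\mathsf{Level}{<}\,k$ is placed only in the universes at or above $k$, the extension defines exactly $\mathcal E^{p+4}$ (Theorem 5). This carries the whole Danner–Leivant hierarchy over to dependent types with first-class levels.
- We show that this restriction cannot be dropped. With TTBFL's own rule for level types, a successor and a limit level define every numerical function of System T (Theorem 6). This is a lower bound only.

Section 2 gives examples and Section 3 defines the systems. Sections 4 and 5 prove the two characterizations, and Section 6 interprets System T. We build on the mechanized metatheory of [4], but our own proofs are not mechanized.

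## 2 Motivation

The Church numerals at level $k$ are
$$\mathsf{Nat}_k := \Pi X{:}\mathsf U\,k.\,(X\to X)\to X\to X,\qquad \overline m_k := \lambda X{:}\mathsf U\,k.\,\lambda s.\,\lambda z.\,s^m z.$$
We omit annotations on abstractions when they are evident. Exponentiation stays at one level:
$$\mathsf{exp}_k := \lambda n\,X\,s\,z.\ n\,(X\to X)\,(\lambda f\,w.\,f\,(f\,w))\,s\,z\ :\ \mathsf{Nat}_k\to\mathsf{Nat}_k .$$
Iterating it costs a level, since $\mathsf{Nat}_k$ lives in $\mathsf U\,(k+1)$. This gives the tower function at type $\mathsf{Nat}_{k+1}\to\mathsf{Nat}_k$.

A limit level appears to remove that cost. On the level-polymorphic numerals $\Pi y{:}\mathsf{Level}{<}\,\omega.\,\mathsf{Nat}_y$, the tower function can request its input one level higher, so it becomes an endofunction that can be iterated in turn. But this requires $y+1<\omega$ whenever $y<\omega$. The example $\mathsf{incr}$ in [4] uses the same closure property, which is not among the rules of TTBFL. We add it in Section 3.

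For upper bounds, the usual method removes redexes one universe at a time, from the top. First-class levels obstruct this in two ways. First, low computations can select high universes. If $b$ is a Church Boolean over $\mathsf U\,0$, then
$$\mathsf U\,(b\ (\mathsf{Level}{<}\,6)\ 0\ 5)$$
is a type, because $\mathsf{Level}{<}\,6$ lives in $\mathsf U\,0$. Second, open levels are not well founded. A variable $f:\Pi x{:}\mathsf{Level}{<}\,6.\,\mathsf{Level}{<}\,x$ yields the descending sequence $5,\ f\,5,\ f\,(f\,5),\dots$. We address both problems by measuring a redex through the closed instances of its type, and by ignoring redexes that have no closed instance.

## 3 Type theories with limit levels

### 3.1 Syntax and typing

The terms of TTBFL are variables, concrete levels, and
$$\Pi x{:}A.\,B\qquad \lambda x{:}A.\,b\qquad b\,a\qquad \bot\qquad \mathsf{absurd}_A\,b\qquad \mathsf U\,k\qquad \mathsf{Level}{<}\,k .$$
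Definitional equality $\equiv$ is untyped $\beta$-conversion. Variables, abstraction, application, $\mathsf{absurd}$, and conversion (CONV) have the usual rules, with the premise that the type of an abstraction, an $\mathsf{absurd}$, or a conversion is well formed. Each universe contains $\bot$ and is closed under $\Pi$.

We write $k\prec\ell$ for $k:\mathsf{Level}{<}\,\ell$, also in binders, and call such a $k$ a *level*. Leaving contexts implicit, the remaining rules are:

| Rule | Premises | Conclusion |
|---|---|---|
| LVL | $i<j$ concrete | $i\prec j$ |
| TRANS | $k_1\prec k_2$, $\ k_2\prec k_3$ | $k_1\prec k_3$ |
| UNIV | $k\prec\ell$ | $\mathsf U\,k:\mathsf U\,\ell$ |
| CUMUL | $A:\mathsf U\,k$, $\ k\prec\ell$ | $A:\mathsf U\,\ell$ |
| LEVEL< | $k\prec\ell$, $\ \mathsf U\,k':\mathsf U\,\ell'$ | $\mathsf{Level}{<}\,k:\mathsf U\,k'$ |

For $p\ge0$, the system $\mathrm{TTBFL}_p$ has concrete levels $c_0<c_1<\cdots$, called *constants*, and a term former $k+\omega^e$ for each $e<p$. These formers have no computation rules. We write $0$ for $c_0$ and $k+1$ for $k+\omega^0$. When $p\geq1$ we add the following rules, each with the further premise that the type in its conclusion is well formed. The last two are proposed in [4].

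| Rule | Premises | Conclusion |
|---|---|---|
| UP | $k\prec\ell$ | $k\prec k+\omega^e$ |
| LIM | $k\prec\ell$, where $\ell$ is a constant or $\ell'+\omega^{e'}$ with $e'>e$ | $k+\omega^e\prec\ell$ |
| ZERO | $k\prec\ell$ | $0\prec k+1$ |
| SUCC | $k\prec\ell$ | $k+1\prec\ell+1$ |

Thus $\mathrm{TTBFL}_0$ is TTBFL over the naturals. The *restricted* system $\mathrm{TTBFL}^-_p$ replaces LEVEL< by its special case
$$\frac{k\prec\ell}{\mathsf{Level}{<}\,k:\mathsf U\,k}.$$

A *level numeral* is a term $c_a+\omega^{e_1}+\dots+\omega^{e_n}$ with $n\geq0$. Its *value* is the ordinal $\omega^p\cdot a+\omega^{e_1}+\dots+\omega^{e_n}$. If $k$ is convertible to a level numeral, we write $\operatorname{val}k$ for that value.

### 3.2 Basic metatheory

**Lemma 1 (Metatheory).** The following hold in $\mathrm{TTBFL}_p$ and $\mathrm{TTBFL}_p^-$.

1. Reduction is confluent. The formers $\Pi$, $\mathsf U$, $\mathsf{Level}{<}$, and $\bot$ are injective and pairwise distinct up to $\equiv$.
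2. Weakening, substitution, conversion of context entries, regularity, and subject reduction hold.
3. No closed term has type $\bot$. Every closed type reduces to one of the four formers. If $\vdash k\prec\ell$, then $k$ and $\ell$ reduce to level numerals and $\operatorname{val}k<\operatorname{val}\ell$.

*Proof.* For TTBFL these are proved in [4, §§4–5]. We give the changes.

1. The new formers add only congruence cases.
2. The side condition of LIM is stable under substitution. Regularity for the new rules is their extra premise, or UNIV in the case of the restricted rule. For subject reduction, we reapply the rule to the induction hypotheses. In UP and the restricted rule, the reduced term also occurs in the type, and CONV restores the original type.
3. Index the logical relation of [4] by the ordinals below $\omega^{p+1}$. In its clauses for $\mathsf U$ and $\mathsf{Level}{<}$, use level numerals in place of concrete levels and compare their values. Level numerals are normal forms, so the existing cases are unchanged. The new cases of soundness are the facts that $\alpha<\alpha+\omega^e$, that $0<\alpha+1$, and that $\alpha<\beta$ implies $\alpha+1<\beta+1$ and, when $\beta$ is a multiple of $\omega^{e+1}$, also $\alpha+\omega^e<\beta$. The restricted system is a subsystem and inherits the result. ∎

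**Lemma 2 (Inversion).** A derivation of $\Gamma\vdash t:T$ ends with a rule for the outermost former of $t$, assigning some type $T_0$, followed by uses of CONV, CUMUL, TRANS, and UP. Either $T\equiv T_0$, or both are convertible to universes, or both are convertible to level types. If $\Gamma$ is empty, $T_0\equiv\mathsf U\,k_0$, and $T\equiv\mathsf U\,k$, then $\operatorname{val}k_0\le\operatorname{val}k$.

*Proof.* By induction on the derivation, using Lemma 1(1), and Lemma 1(3) for CUMUL. ∎

### 3.3 Definability

**Definition 3.** A function $f:\mathbb N^r\to\mathbb N$ is *definable* if there are closed levels $k_0,\dots,k_r$ and a closed term $M:\mathsf{Nat}_{k_1}\to\dots\to\mathsf{Nat}_{k_r}\to\mathsf{Nat}_{k_0}$ such that $M\,\overline{m_1}\cdots\overline{m_r}\equiv\overline{f(\vec m)}$ for all $\vec m$.

**Theorem 4.** Over any nonempty well-order without a greatest element, the functions definable in TTBFL are exactly those of $\mathcal E^4$.

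**Theorem 5.** For each $p\ge0$, the functions definable in $\mathrm{TTBFL}_p^-$ are exactly those of $\mathcal E^{p+4}$.

**Theorem 6.** Every function $\mathbb N^r\to\mathbb N$ definable in System T is definable in $\mathrm{TTBFL}_1$, with inputs in $\mathsf{Nat}_{0+1}$ and output in $\mathsf{Nat}_0$.

We use standard facts about the Grzegorczyk classes [14], numbered so that $\mathcal E^3$ is the class of elementary functions. For $n\ge3$, the class $\mathcal E^n$ is closed under composition and contains every function computable in time bounded by one of its members. The iteration $(m,x)\mapsto f^m(x)$ of any $f\in\mathcal E^n$ lies in $\mathcal E^{n+1}$.

Let $2_m(x)$ be the $m$-fold iterate of $x\mapsto2^x$, and put $g_0(m)=2_m(1)$ and $g_{e+1}(m)=g_e^m(1)$. Each $f\in\mathcal E^{p+4}$ is computed by a register machine within $g_p^j(m_1+\dots+m_r)$ steps, for some fixed $j$.

## 4 Lower bounds

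This section works in $\mathrm{TTBFL}_p^-$. The idea of gaining one class for each power of $\omega$ comes from [7].

**Lemma 7 (Growth).** For every $a$, the function $g_p$ is definable at type $\mathsf{Nat}_{c_{a+1}}\to\mathsf{Nat}_{c_a}$.

*Proof.* Let $y$ be a level, possibly open, that lies below a constant. For $e<p$, put $y^{+e}=y+\omega^e$, which lies below the same constant by LIM. For $e=p$, we consider only $y=c_a$ and put $y^{+p}=c_{a+1}$. By induction on $e$, we define $I_e^y:\mathsf{Nat}_{y^{+e}}\to\mathsf{Nat}_y$ such that $I_e^y\,\overline m\equiv\overline{g_e(m)}$.

Take $I_0^y:=\lambda n.\ n\ \mathsf{Nat}_y\ \mathsf{exp}_y\ \overline1$. For the step, let $\ell=y^{+(e+1)}$ and $N=\Pi z\prec\ell.\,\mathsf{Nat}_z$, which lives in $\mathsf U\,\ell$. Take
$$I_{e+1}^y:=\lambda n.\ n\ N\ \bigl(\lambda u{:}N.\,\lambda z\prec\ell.\ I_e^z\,(u\,(z+\omega^e))\bigr)\ (\lambda z\prec\ell.\,\overline1_z)\ y .$$
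This is well typed because $y\prec\ell$ and, by LIM, $z+\omega^e\prec\ell$. The iterated function sends $\lambda z.\,\overline m_z$ to $\lambda z.\,\overline{g_e(m)}_z$, as required. ∎

**Lemma 8 (Simulation).** Every $f\in\mathcal E^{p+4}$ is definable.

*Proof.* Successor and addition are definable at any one level. So are predecessor and the test for zero:
$$\begin{aligned}
\mathsf{pred}\ n&:=\lambda X\,s\,z.\ n\,((X\to X)\to X)\,(\lambda g\,h.\,h\,(g\,s))\,(\lambda h.\,z)\,(\lambda w.\,w),\\
\mathsf{ifz}\ n\ a\ b&:=\lambda X\,s\,z.\ n\,X\,(\lambda w.\,b\,X\,s\,z)\,(a\,X\,s\,z).
\end{aligned}$$
Take a register machine for $f$ that runs within $g_p^j(\sum m_i)$ steps and stays in its halting configuration. Treat its program counter as a register. The next value of register $i$ is then computed by a term $f_i$ over $\mathsf{Nat}_0$ built from these operations and numerals. Represent a configuration $\vec n$ by $\lambda X\,\kappa.\,\kappa\,\vec n$, of type
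$$\mathsf{Conf}:=\Pi X{:}\mathsf U\,0.\,(\mathsf{Nat}_0\to\dots\to\mathsf{Nat}_0\to X)\to X\ :\ \mathsf U\,c_1 .$$
One step is $\lambda u\,X\,\kappa.\ u\,X\,(\lambda\vec n.\,\kappa\,(f_1\vec n)\,(f_2\vec n)\cdots)$. Register $i$ is read by $\lambda u\,X\,s\,z.\ u\,X\,(\lambda\vec n.\,n_i\,X\,s\,z)$.

Take the inputs in $\mathsf{Nat}_{c_{j+1}}$. Adding them and applying Lemma 7 $j$ times gives the time bound in $\mathsf{Nat}_{c_1}$, which can iterate the step on $\mathsf{Conf}$. The initial configuration is obtained by lowering each input $n$ to $\lambda X{:}\mathsf U\,0.\,n\,X$. ∎

## 5 Upper bounds

This section works in either $\mathrm{TTBFL}_0$ or $\mathrm{TTBFL}_p^-$. Fix a number $q$. A *$q$-term* is a term whose constants are among $c_0,\dots,c_q$. These terms are closed under subterms, substitution, and reduction. Their typing derivations may mention any constants.

### 5.1 Layers of closed types

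We consider closed types up to conversion. The *children* of a closed type $\Pi x{:}A.\,B$ are $A$ and all $B[x\mapsto a]$, where $a$ is a closed $q$-term of type $A$. The other three formers have no children. By Lemma 1, this is well defined on all closed types. The *components* of a type are the type itself, its children, their children, and so on.

The *weight* of $\mathsf U\,k$ is $\operatorname{val}k+1$. In the restricted systems, the weight of $\mathsf{Level}{<}\,k$ is $\operatorname{val}k$. All other weights are $0$. The *layer* $\operatorname{lay}A$ is the supremum of the weights of the components of $A$.

**Lemma 9 (Layers).**

1. If $\vdash A:\mathsf U\,k$, then $\operatorname{lay}A\le\operatorname{val}k$.
2. If $A$ is a closed type and $\vdash A:S$, then $\operatorname{lay}A<\operatorname{lay}S$.
3. In the restricted systems, if $k$ is a closed level and $\vdash k:S$, then $\operatorname{val}k<\operatorname{lay}S$.
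4. A closed type that is a $q$-term has layer at most $\omega^p\cdot(q+1)$.

*Proof.*

1. Consider the closed types that inhabit a universe whose level has value at most $\operatorname{val}k$. By Lemma 1, each is represented by one of the four formers. By Lemma 2, its formation rule places it in some $\mathsf U\,k_0$ with $\operatorname{val}k_0\le\operatorname{val}k$. For $\Pi$, substitution shows that the children also lie in $\mathsf U\,k_0$. For $\mathsf U\,k'$, we have $\operatorname{val}k'<\operatorname{val}k_0$. For a restricted $\mathsf{Level}{<}\,k'$, we have $k'=k_0$. So this collection is closed under children, and its weights are at most $\operatorname{val}k$.
2. The type $A$ reduces to a type former, so $S$ reduces to some $\mathsf U\,k$ by subject reduction and inversion. Now apply (1).
3. The level $k$ reduces to a level numeral, so likewise $S$ reduces to some $\mathsf{Level}{<}\,\ell$. Now apply Lemma 1(3).
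4. Every component is represented by a $q$-term, and the value of a $q$-term is less than $\omega^p\cdot(q+1)$. ∎

Within a layer we measure depth. Let $\mathcal C_{\alpha,0}$ be the set of closed types of layer less than $\alpha$. Let $\mathcal C_{\alpha,d+1}$ be the set of closed types of layer at most $\alpha$ whose children all lie in $\mathcal C_{\alpha,d}$. These sets increase with $d$.

### 5.2 Decorated terms

Because of CUMUL and TRANS, an abstraction can have many types. We record one of them, as in fully annotated syntax [16]. A *decorated* abstraction $\lambda x{:}A.\,b^B$ has the extra subterm $B$, in the scope of $x$. Its *decoration* is $\Pi x{:}A.\,B$.

The typing rules are unchanged, except that an abstraction is introduced at its decoration and conversion compares terms with decorations erased. Reduction also acts inside $B$. Lemmas 1(2) and 2 keep their proofs, with one more use of CONV when $B$ is reduced.

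**Lemma 10 (Decoration).** Suppose that $\Gamma\vdash t:T$, and that $\Gamma'$ is a well-formed decorated context erasing to $\Gamma$. Then $\Gamma'\vdash t':T'$ for some $t'$ and $T'$ erasing to $t$ and $T$.

*Proof.* By induction on the derivation. An abstraction takes its decoration from the induction hypothesis for the premise that its type is well formed. Two premises may decorate the same term differently. The resulting types have the same erasure and are well formed by regularity and inversion, so CONV reconciles them. ∎

Let $O:=\bot\to\bot$ and $\Gamma_0:=s:O\to O,\ z:O$. A *program* is a decorated $q$-term $t$ with $\Gamma_0\vdash t:O$. Its size $\|t\|$ is its number of nodes, including those in decorations.

Each occurrence of a subterm $u$ has a *local context* $\Delta$, which extends the ambient context by the variables bound at that position. By inversion, $u$ is well typed in $\Delta$. An *instance* of the occurrence is a well-typed substitution $\sigma$ of closed, undecorated $q$-terms for the variables of $\Delta$. We write $u[\sigma]$ for the result of erasing and substituting.

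By Lemma 1(3), an occurrence of $\mathsf{absurd}$ has no instance. The context $\Gamma_0$ does have an instance, given by identity functions.

**Definition 11.** The *redex types* of $t$ are the closed types $(\Pi x{:}A.\,B)[\sigma]$, where $\sigma$ is an instance of an occurrence of a redex $(\lambda x{:}A.\,b^B)\,a$ in $t$. A program is *$\beta$-clear* if all its redex types have layer less than the ordinal $\beta$.

### 5.3 Complete developments

Let $t^{\mathsf T}$ be Takahashi's complete development [17], which contracts all redexes present in $t$. If $t$ is a program, so is $t^{\mathsf T}$. Since $\|b[x\mapsto a]\|\le\|b\|\cdot\|a\|$, induction gives $\|t^{\mathsf T}\|\le2^{\|t\|}$.

In the simply typed calculus, newly created redexes have smaller types, an observation that goes back to Turing [8]. It survives in the following form.

**Lemma 12 (Development).** For a program $t$, every redex type of $t^{\mathsf T}$ is a child of a redex type of $t$.

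*Proof.* Let $\mathcal D$ be the set of those children. For each occurrence $u$ in $t$, with local context $\Delta$, we show by induction on $u$ that:

- (i) the redex types of $u^{\mathsf T}$ over $\Delta$ lie in $\mathcal D$;
- (ii) if $u^{\mathsf T}$ is an abstraction and $u$ is not, then all instances of its decoration lie in $\mathcal D$.

*Case $u=(\lambda x{:}A.\,b^B)\,a$.* Inversion and injectivity give $\Delta\vdash a:A$. So for each instance $\sigma$ of $\Delta$, both $A[\sigma]$ and $B[\sigma,x\mapsto a[\sigma]]$ lie in $\mathcal D$. The term $u^{\mathsf T}=b^{\mathsf T}[x\mapsto a^{\mathsf T}]$ has type $B[x\mapsto a^{\mathsf T}]$. If it is an abstraction, its decoration is convertible to this type, which proves (ii).

For (i), take a redex in $u^{\mathsf T}$ with an instance $\sigma'$, and let $\sigma$ be the restriction of $\sigma'$ to $\Delta$. There are three possibilities.

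- The redex lies in a copy of $a^{\mathsf T}$. Drop from $\sigma'$ the variables bound in $b^{\mathsf T}$. This gives an instance of a redex of $a^{\mathsf T}$ with the same type, so the induction hypothesis applies.
- The redex is the image of a redex of $b^{\mathsf T}$. Extend $\sigma'$ by $x\mapsto a^{\mathsf T}[\sigma]$. This gives an instance of that redex with the same type, so the induction hypothesis applies.
- The redex is the image of an application of $x$, and $a^{\mathsf T}$ is an abstraction. Its decoration is convertible to $A$, so the redex type is $A[\sigma]$.

*Case $u=f\,a$, with $f$ not an abstraction.* Then $u^{\mathsf T}=f^{\mathsf T}a^{\mathsf T}$. Redexes inside the two parts are covered by (i), and a redex at the root is covered by (ii) for $f$.

*Other cases.* Development acts on the immediate subterms. Replacing a declaration $x:A$ by $x:A^{\mathsf T}$ does not change the instances, so the induction hypotheses apply. ∎

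### 5.4 Clearing layers

We next show that once the higher layers are clear, the types in the top remaining layer are visible in the syntax.

**Lemma 13 (Spines).** Let $u=h\,a_1\cdots a_n$ be an occurrence of a variable or an application in a program, where $h$ is not an application, and let $\sigma$ be an instance of $u$. Then $h$ is a variable or the abstraction of a redex. Let $H$ be its declared type or its decoration. Each prefix $h\,a_1\cdots a_i$ and each argument $a_i$ has a type $S$ such that $S[\sigma]$ is a component of $H[\sigma]$.

*Proof.* The head is not $\mathsf{absurd}$, since it has an instance, and the remaining formers do not have function types. Repeated inversion of one derivation gives $h\,a_1\cdots a_{i-1}:\Pi x{:}A_i.\,B_i$ and $a_i:A_i$, where
$$\Pi x{:}A_1.\,B_1\equiv H\qquad\text{and}\qquad\Pi x{:}A_{i+1}.\,B_{i+1}\equiv B_i[x\mapsto a_i].$$
Now apply $\sigma$. ∎

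**Lemma 14 (Scope).** Let $t$ be a $\beta$-clear program, with $\beta\ge1$. Under every instance of every occurrence in $t$, the types in the local context have layer less than $\beta$. Consequently $\operatorname{lay}H[\sigma]<\beta$ in Lemma 13.

*Proof.* Call a closed type *low* if its layer is less than $\beta$. We proceed from the root downwards. Along with the claim, we show that each occurrence $u$ and instance $\sigma$ satisfy one of the following:

- (a) $u$ is a level;
- (b) $u[\sigma]$ is a low type;
- (c) $u$ has a type $S$ with $S[\sigma]$ low.

At the root, (c) holds and the types in $\Gamma_0$ have layer $0$. An instance of an immediate subterm of $u$ restricts to an instance $\sigma$ of $u$, so we distinguish cases on $u$.

- *$u=\Pi x{:}A.\,B$.* Inversion excludes (a), and (c) implies (b) by Lemma 9(2). The instances of $A$ and $B$ are children of $u[\sigma]$, so they are low. In particular, the type of $x$ is low.
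- *$u=\lambda x{:}A.\,b^B$.* Inversion excludes (a) and (b), so the decoration is low under $\sigma$. As before, $A$ and $B$ satisfy (b), and then $b$ satisfies (c).
- *$u$ is an application.* The type $H[\sigma]$ is low, by the induction hypothesis if the head is a variable and by $\beta$-clearness otherwise. Both immediate subterms satisfy (c) by Lemma 13.
- *$u$ is $\mathsf U\,k$, $\mathsf{Level}{<}\,k$, or $k+\omega^e$.* Then $k$ satisfies (a).

The other formers have no subterms or no instances. ∎

**Lemma 15 (Successor layers).** If a program $t$ is $(\alpha+1)$-clear, then it is $\alpha$-clear after $\|t\|$ complete developments.

*Proof.* We claim that if $u$ is an occurrence and $u[\sigma]$ is a type of layer at most $\alpha$, then $u[\sigma]\in\mathcal C_{\alpha,\|u\|}$. We use induction on $u$.

- If $u=\Pi x{:}A.\,B$, the children of $u[\sigma]$ are instances of $A$ and $B$, so the induction hypothesis applies.
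- If $u$ is $\bot$, $\mathsf U\,k$, or $\mathsf{Level}{<}\,k$, then $u[\sigma]$ has no children.
- If $u$ is a variable or an application, then $u[\sigma]$ has a type of layer at most $\alpha$ by Lemmas 13 and 14. Hence $\operatorname{lay}u[\sigma]<\alpha$ by Lemma 9(2).

No other occurrence instantiates to a type.

The children of a redex type are instances of the subterms $A$ and $B$ of its abstraction. So all redex types of $t$ lie in $\mathcal C_{\alpha,\|t\|}$. By Lemma 12, each development lowers the second index by one. ∎

At a limit $\beta$, the layers of the redex types might be cofinal in $\beta$, since one redex can have infinitely many instances. The restriction on level types rules this out.

**Lemma 16 (Limit layers).** In $\mathrm{TTBFL}_p^-$, let $e<p$ and let $\gamma$ be a multiple of $\omega^{e+1}$. If a program $t$ is $(\gamma+\omega^{e+1})$-clear, then its redex types have layer at most $\gamma+\omega^e\cdot\|t\|$.

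*Proof.* Put $\beta=\gamma+\omega^{e+1}$ and $\mu_m=\gamma+\omega^e\cdot m$. The *measure* of an occurrence $u$ under $\sigma$ is the layer of $u[\sigma]$ if that is a type, and its value if it is a level. If $u$ is an abstraction, the measure is the layer of its instantiated decoration.

We claim that if the local context has layers at most $\mu_m$ under $\sigma$, and the measure of $u$ is defined and less than $\beta$, then it is at most $\mu_{m+\|u\|}$. We use induction on $u$.

- *$\Pi x{:}A.\,B$ or $\lambda x{:}A.\,b^B$.* The layer of $A[\sigma]$ is at most $\mu_{m+\|A\|}$. Every instance of $B$ extending $\sigma$ therefore has layer at most $\mu_{m+\|A\|+\|B\|}$. The measure is the supremum of these layers.
- *$\bot$, $\mathsf U\,k$, or $\mathsf{Level}{<}\,k$.* The measure is $0$, the successor of the measure of $k$, or the measure of $k$, respectively.
- *A constant, or $k+\omega^{e'}$ with $e'>e$.* The value is a multiple of $\omega^{e+1}$ below $\beta$, so it is at most $\gamma$.
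- *$k+\omega^{e'}$ with $e'\le e$.* The value is at most $\mu_{m+\|k\|}+\omega^e$.
- *A variable or an application.* In Lemma 13 we have $\operatorname{lay}H[\sigma]\le\mu_{m+\|u\|}$. This holds by assumption if the head is a variable, and by $\beta$-clearness and the induction hypothesis if it is an abstraction. Now apply Lemma 9(2) for a type, or Lemma 9(3) for a level.

Finally, take a redex with an instance, and let $A_1,\dots,A_n$ be the types of the bound variables in scope. Their layers are less than $\beta$ by Lemma 14. As subterms of $t$, they are disjoint from one another and from the redex. Applying the claim to each in turn, starting from $m=0$, and then to the abstraction of the redex gives the bound $\mu_{\|t\|}$. ∎

Define $G_0(n)=2_n(n)$ and $G_{e+1}(n)=G_e^{n+1}(n)$. Then $G_e\in\mathcal E^{e+4}$.

**Lemma 17 (Descent).** Let $e\le p$, let $\gamma$ be a multiple of $\omega^e$, and let $t$ be a $(\gamma+\omega^e)$-clear program with $\|t\|\le n$. Then $t$ becomes $\gamma$-clear within $G_e(n)-n$ complete developments, and all terms along the way have size at most $G_e(n)$.

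*Proof.* By induction on $e$. For $e=0$, use Lemma 15, the size bound for developments, and $2n\le2_n(n)$. For $e+1$, Lemma 16 shows that $t$ is $(\gamma+\omega^e\cdot(n+1))$-clear. Apply the induction hypothesis $n+1$ times, with size bounds $n,\ G_e(n),\ G_e^2(n),\dots$. The bounds on the numbers of developments telescope. ∎

### 5.5 The characterizations

**Lemma 18 (Upper bound).** Every function definable in $\mathrm{TTBFL}_p^-$ lies in $\mathcal E^{p+4}$. Every function definable in $\mathrm{TTBFL}_0$ lies in $\mathcal E^4$.

*Proof.* Let $M$ define $f$, and decorate it using Lemma 10. Numerals have decorations of linear size. So
$$t:=M\,\overline{m_1}\cdots\overline{m_r}\ O\ s\ z$$
is a program for some $q$ independent of $\vec m$, and its size $n$ is linear in $\sum m_i$. By Lemma 9(4), it is $\omega^p\cdot(q+2)$-clear. Applying Lemma 17 $q+2$ times with $e=p$ yields a $0$-clear program $t'$. The number of developments and all sizes are at most $G_p^{q+2}(n)$.

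No redex of $t'$ has an instance. Since $\Gamma_0$ has one, every redex of $t'$ lies under a binder. By confluence, the erasure of $t'$ reduces to $s^{f(\vec m)}z$. A term without a head redex keeps the outermost former of its head and its number of arguments under reduction. Hence $t'$ is $z$, or it is $s\,t''$ where the same argument applies to $t''$. So $t'$ is literally $s^{f(\vec m)}z$.

We can therefore compute $f(\vec m)$ by repeating complete developments until a term of this form appears. This procedure needs no information about layers or instances, and it runs in time elementary in $G_p^{q+2}(n)$. ∎

*Proof of Theorem 5.* Combine Lemmas 8 and 18. ∎

*Proof of Theorem 4.* The level set contains an increasing sequence, so Lemma 8 with $p=0$ gives every function of $\mathcal E^4$.

Conversely, the typing derivation of a defining term mentions finitely many concrete levels. Map these to $c_0,c_1,\dots$ in order, and map all others to $c_0$. This preserves the derivation, since only LVL inspects concrete levels. It also preserves all conversions. The function is thus definable in $\mathrm{TTBFL}_0$, and Lemma 18 applies. ∎

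## 6 Small level types and System T

We now work in $\mathrm{TTBFL}_1$, and write $\omega:=c_1$, $1:=0+1$, and $L:=\mathsf{Level}{<}\,\omega$. Here $L:\mathsf U\,0$, so a low type can carry an arbitrarily high finite level. We represent a number by a counter together with a level that bounds how long it runs. This representation lives in $\mathsf U\,1$ and supports recursion into $\mathsf U\,1$.

### 6.1 Recursion along levels

We first need an auxiliary combinator. It is Coquand's variant [5] of Hurkens's paradox [10], with levels inserted, and used as a looping combinator in the manner of Meyer and Reinhold [13].

**Lemma 19 (Unfolding).** From any terms $B$ and $b$ we can build a term $Y$, compatibly with substitution, such that:

1. If $B:L\to\mathsf U\,1$ and $b:\Pi x{:}L.\,(\Pi y\prec x.\,B\,y)\to B\,x$, then $Y:\Pi x{:}L.\,B\,x$.
2. $Y$ belongs to a set $\mathcal R$ of terms such that, for each $r\in\mathcal R$ and each term $k$, there is an $r'\in\mathcal R$ with $r\,k\equiv b\,k\,r'$.

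*Proof.* For $x:L$, let $\mathsf U_x:=\mathsf U\,(x+1+1)$. By SUCC, $y\prec x$ implies that $\mathsf U_y$ is an element of $\mathsf U_x$ and is included in it. By ZERO and SUCC, $B\,x:\mathsf U_x$.

Write $f|_y:=\lambda w\prec y.\,f\,w$, which is typed using TRANS. Since $f|_y\,k\equiv f\,k$, restriction makes no difference to an expression in which $f$ is only applied.

*The types.* For a family $X$ with $X\,y:\mathsf U_y$ for $y\prec x$, the following all live in $\mathsf U_x$:
$$\begin{aligned}
P_xX&:=\Pi y\prec x.\ X\,y\to\mathsf U_y,\\
T_xX&:=\Pi y\prec x.\ P_yX\to\mathsf U_y,\\
V\,x&:=\Pi y\prec x.\ \Pi X{:}(\Pi w\prec y.\,\mathsf U_w).\ (\Pi w\prec y.\,T_wX\to X\,w)\to P_yX\to\mathsf U_y .
\end{aligned}$$
Abbreviate $\mathsf{out}_x(v,X,\varphi):=\lambda y\prec x.\ v\,y\,X|_y\,\varphi|_y$, which has type $T_xX$ for $v:V\,x$. Define
$$\begin{aligned}
\tau&:=\lambda x.\,\lambda t{:}T_xV.\,\lambda y\prec x.\,\lambda X\,\varphi\,\rho.\ t\,y\,\bigl(\lambda w\prec y.\,\lambda v{:}V\,w.\ \rho\,w\,(\varphi\,w\,\mathsf{out}_w(v,X,\varphi))\bigr),\\
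\delta_xv&:=\tau\,x\,\mathsf{out}_x(v,V,\tau),\\
\delta^*_x\rho&:=\lambda y\prec x.\,\lambda v{:}V\,y.\ \rho\,y\,(\delta_yv).
\end{aligned}$$
Then $\tau:\Pi x{:}L.\,T_xV\to V\,x$. The operations $\delta_x$ and $\delta_x^*$ preserve $V\,x$ and $P_xV$ respectively, and they commute with restriction. By $\beta$-reduction,
$$\tau\,x\,t\,y\,V|_y\,\tau|_y\,\rho\equiv t\,y\,(\delta^*_y\rho).\tag{$*$}$$

*The predicates.* For $\rho:P_xV$ and $a:V\,x$, define the following types in $\mathsf U_x$:
$$\begin{aligned}
\mathsf{Sat}_x(\rho,a)&:=\Pi y\prec x.\ \rho\,y\,a|_y,\\
\mathsf{Mem}_x(\rho,a)&:=\Pi y\prec x.\ a\,y\,V|_y\,\tau|_y\,\rho|_y,\\
\rho_0\,x\,a&:=\Pi\rho{:}P_xV.\ \mathsf{Sat}_x(\rho,\delta_xa)\to\mathsf{Mem}_x(\rho,a)\to B\,x,\\
X_0\,x\,\rho&:=\Pi a{:}V\,x.\ \mathsf{Sat}_x(\rho,a)\to\mathsf{Mem}_x(\rho,a)\to B\,x,\\
\mathsf{All}_x(\rho)&:=\Pi y\prec x.\ X_0\,y\,\rho|_y .
\end{aligned}$$
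Put $a_x:=\tau\,x\,X_0|_x$, so that $a_x|_y\equiv a_y$. Unfolding the definitions and using $(*)$ gives
$$\begin{aligned}
\mathsf{Sat}_x(\rho,\delta_xa)&\equiv\mathsf{Sat}_x(\delta_x^*\rho,a),\\
\mathsf{Mem}_x(\rho,\delta_xa)&\equiv\mathsf{Mem}_x(\delta_x^*\rho,a),\\
\mathsf{Mem}_x(\rho,a_x)&\equiv\mathsf{All}_x(\delta_x^*\rho).
\end{aligned}$$

*The term.* These three equations justify the following typings, in order.

- If $h:\mathsf{Sat}_x(\rho_0,a)$, then $h^\circ_x:=\lambda y\prec x.\,\lambda\rho.\ h\,y\,(\delta_y^*\rho)$ has type $\mathsf{Sat}_x(\rho_0,\delta_xa)$.
- If $g:\mathsf{All}_x(\rho)$, then $g^\bullet_x:=\lambda y\prec x.\,\lambda a.\ g\,y\,(\delta_ya)$ has type $\mathsf{All}_x(\delta_x^*\rho)$.
- If $h:\mathsf{Sat}_x(\rho,a_x)$ and $g:\mathsf{All}_x(\rho)$, then $D_x(h,g):=b\,x\,(\lambda y\prec x.\ g\,y\,a_y\,h|_y\,g^\bullet_y)$ has type $B\,x$.
- If $h:\mathsf{Sat}_x(\rho_0,a)$ and $g:\mathsf{Mem}_x(\rho_0,a)$, then $E_x(h,g):=b\,x\,(\lambda y\prec x.\ h\,y\,\rho_0|_y\,h^\circ_y\,g|_y)$ has type $B\,x$.
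- The term $l_1:=\lambda x\,a\,h\,g.\ E_x(h,g)$ has type $\Pi x{:}L.\ X_0\,x\,\rho_0|_x$.
- The term $l_2:=\lambda x\,\rho\,h\,g.\ D_x(h,g)$ has type $\Pi x{:}L.\ \rho_0\,x\,a_x$, using the typing of $D_x$ at $\delta_x^*\rho$.

Then $Y:=\lambda x.\ D_x(l_2|_x,l_1|_x)$ satisfies (1), using the typing of $D_x$ at $\rho_0|_x$.

*Its unfolding.* Let $\mathcal H$ be the set of terms $h$ such that $h\,k\,u\,h'\,g'\equiv D_k(h',g')$ for all terms $k,u,h',g'$. Define $\mathcal G$ in the same way with $E$ in place of $D$. Then $l_2\in\mathcal H$ and $l_1\in\mathcal G$. Both sets are closed under restriction, $\mathcal H$ is closed under $(-)^\circ_k$, and $\mathcal G$ is closed under $(-)^\bullet_k$.

Let $\mathcal R$ be the set of terms $r$ such that each $r\,k$ is convertible to $D_k(h,g)$ or $E_k(h,g)$, for some $h\in\mathcal H$ and $g\in\mathcal G$. It contains $Y$. Both $D_k(h,g)$ and $E_k(h,g)$ have the form $b\,k\,r'$, and the closure properties show that $r'\in\mathcal R$. ∎

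### 6.2 Interpreting System T

*Proof of Theorem 6.* We work under a variable $R:\mathsf U\,0$. For $S:L\to\mathsf U\,0$, define
$$\begin{aligned}
F\,S\,x&:=R\to(\Pi y\prec x.\,S\,y\to R)\to R,\\
N&:=\bigl(\Pi S{:}L\to\mathsf U\,0.\ (\Pi x{:}L.\,S\,x\to F\,S\,x)\to\Pi x{:}L.\,S\,x\to R\bigr)\to R .
\end{aligned}$$
The unrestricted rule LEVEL< gives $F\,S\,x:\mathsf U\,0$ and $N:\mathsf U\,1$. Write $\langle S,\theta,x,u\rangle:=\lambda\kappa.\ \kappa\,S\,\theta\,x\,u$, and define
$$\begin{aligned}
\mathsf{zero}&:=\langle\lambda x.\,R\to R,\ \ \lambda x\,u\,r_0\,r_1.\,r_0,\ \ 0,\ \ \lambda w.\,w\rangle,\\
\mathsf{succ}&:=\lambda n\,\kappa.\ n\,\bigl(\lambda S\,\theta\,x\,u.\ \kappa\,(F\,S)\,\theta'\,(x+1)\,(\lambda r_0\,r_1.\,r_1\,x\,u)\bigr),\\
\theta'&:=\lambda x\,u\,r_0\,r_1.\ u\,r_0\,(\lambda y\,v.\ r_1\,y\,(\theta\,y\,v)).
\end{aligned}$$
The successor is well typed because $x+1\prec\omega$ by LIM and $x\prec x+1$ by UP.

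Interpret the base type of System T as $N$, and arrows as arrows. Every interpreted type $A$ lives in $\mathsf U\,1$ and has the form $A_1\to\dots\to A_j\to R$. Below, $\vec w$ is a full list of arguments for $A$. Interpret the recursor at $A$ as
$$\mathsf{rec}:=\lambda a\,f\,n\,\vec w.\ n\,(\lambda S\,\theta\,x\,u.\ Y\,x\,u\,\vec w),$$
where $Y$ is given by Lemma 19 for $B\,x:=S\,x\to A$ and
$$b:=\lambda x\,r\,u\,\vec w.\ \theta\,x\,u\,(a\,\vec w)\,\bigl(\lambda y\,v.\ f\,\langle S,\theta,y,v\rangle\,(r\,y\,v)\,\vec w\bigr).$$

To prove correctness, say that $(\theta,x,u)$ *counts* $0$ if $\theta\,x\,u\,r_0\,r_1\equiv r_0$ for all $r_0,r_1$. It counts $m+1$ if there are $y,v$ such that $(\theta,y,v)$ counts $m$ and $\theta\,x\,u\,r_0\,r_1\equiv r_1\,y\,v$ for all $r_0,r_1$.

A term $n$ *represents* $m$ if there are $S,\theta,x,u$ such that $(\theta,x,u)$ counts $m$ and $n\,\kappa\equiv\kappa\,S\,\theta\,x\,u$ for all $\kappa$. At an arrow type, a term represents a set-theoretic function if it sends representatives of arguments to representatives of results. By induction on types, two terms that are convertible on all full argument lists represent the same objects.

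Each constant of System T is represented by its interpretation:

- *Zero.* This is immediate.
- *Successor.* By induction on $m$, if $(\theta,x,u)$ counts $m$, then so does $(\theta',x,\theta\,x\,u)$. Moreover,
$$\theta'\,(x+1)\,(\lambda r_0\,r_1.\,r_1\,x\,u)\,r_0\,r_1\equiv r_1\,x\,(\theta\,x\,u),$$
so the new triple counts $m+1$.
- *Recursor.* Suppose that $a$ and $f$ represent the base and step of a recursion. We show by induction on $m$ that if $r\in\mathcal R$ and $(\theta,x,u)$ counts $m$, then $r\,x\,u$ represents its value at $m$. By Lemma 19(2), $r\,x\,u\,\vec w$ is convertible to $a\,\vec w$ when $m=0$. Otherwise it is convertible to $f\,\langle S,\theta,y,v\rangle\,(r'\,y\,v)\,\vec w$, where $r'\in\mathcal R$ and $(\theta,y,v)$ counts $m-1$. The induction hypothesis then applies.

By induction on terms, the interpretation $M^*$ of every closed term $M$ of System T represents its denotation.

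To read off a result, let $s:R\to R$ and $z:R$. Take $Y'$ from Lemma 19 for $B\,x:=S\,x\to R$ and $b:=\lambda x\,r\,u.\ \theta\,x\,u\,z\,(\lambda y\,v.\,s\,(r\,y\,v))$. The same induction gives $Y'\,x\,u\equiv s^mz$ whenever $(\theta,x,u)$ counts $m$. Hence the function denoted by $M$ is defined by
$$\lambda n_1\cdots n_r{:}\mathsf{Nat}_1.\ \lambda R{:}\mathsf U\,0.\,\lambda s\,z.\ M^*\,(n_1\,N\,\mathsf{succ}\,\mathsf{zero})\cdots(n_r\,N\,\mathsf{succ}\,\mathsf{zero})\ (\lambda S\,\theta\,x\,u.\ Y'\,x\,u).\qquad∎$$

The numerical functions of System T are the provably total functions of Peano arithmetic [9]. In particular, $\mathrm{TTBFL}_1$ defines Ackermann's function, whereas all the restricted systems together define exactly the primitive recursive functions.

## 7 Conclusion and future work

The functions definable in TTBFL do not depend on its level set. They form the class $\mathcal E^4$, because a derivation cannot distinguish a limit level from a finite one. Once the rules express closure under level operators, the universe assigned to level types becomes decisive. Placing $\mathsf{Level}{<}\,k$ at level $k$ gives one more Grzegorczyk class per operator. Placing it in every universe adds no function when $p=0$, but takes the theory from $\mathcal E^5$ to at least System T when $p=1$.

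We have not determined the exact class defined by $\mathrm{TTBFL}_1$. Our interpretation recurses only into $\mathsf U\,1$, so we expect the class to be larger than that of System T. Our upper bounds also do not cover the maximum operator, the level eliminator, or the subtyping proposed in [4]. Subtyping in particular would need a new version of Lemma 12, since the type of an abstraction would no longer have to be convertible to its decoration.
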